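\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Grp}{\mathbb{T}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\CKA}{C^{k,\alpha}}
\newcommand{\CLKA}{C^{k,\alpha}_{\mathrm{loc}}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}
\newtheorem{Rem}{Remark}

\title[A short proof of the Kvalheim--Revzen theorems]{A short proof of the
Kvalheim--Revzen theorems on global Koopman eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

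\begin{document}

\begin{abstract}
We consider a $\CLKA$ dynamical system on the basin of an attracting hyperbolic
fixed point or periodic orbit. Kvalheim and Revzen proved that, under
nonresonance and spectral spread conditions, a linear semiconjugacy from the
linearized dynamics to an invertible linear contraction is the derivative of
exactly one global $\CLKA$ linearizing semiconjugacy. We give a short proof of
their two theorems at full strength, including the H\"older norm convergence of
the limit formula at a fixed point. The algebraic part is an application of the
Cayley--Hamilton theorem. The analytic part is the elementary estimate for orbits
near a sink, carried out in a Banach space of parametrized balls. Under the same
spectral conditions, the proof gives an explicit formula for the semiconjugacy in
the fixed point case. It also shows that uniqueness for periodic orbits holds when
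the flow is only $C^1$, a question which Kvalheim and Revzen left open.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper gives a short proof of the existence and uniqueness theorems of
Kvalheim and Revzen \cite{KR} for linearizing semiconjugacies of a dynamical
system $\Phi$. These are maps $\psi$ into $\C^m$ satisfying
$\psi\circ\Phi^t=e^{tA}\psi$ for a matrix $A$. For $m=1$ they are Koopman
eigenfunctions, and they include the isostable coordinates used in model reduction
\cite{WE}. When $m$ is the dimension of the state space, they include the
linearizations of contractions constructed by Sternberg \cite{St}.

Two things make the theorems of \cite{KR} delicate. They lose no regularity in the
H\"older scale $\CLKA$, and at a fixed point uniqueness is asserted for dynamics
which may be far less smooth than $\psi$. The proof below keeps both features.

\subsection{Nontechnical overview of results}

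Let $F=\Phi^1$ have a sink at $0$ with derivative $L$, and put $X=e^A$. Following
Koenigs \cite{Ko} and Sternberg \cite{St}, one finds a function $P$ whose error
$R=P\circ F-XP$ vanishes to high order at $0$, and sets
$\psi=\lim_j X^{-j}P\circ F^j$. This leaves two tasks.

\begin{description}
\item[Finding $P$] Let $Uu=u\circ F$ be the Koopman operator. On the leading Taylor
term of $u$, it acts as composition with $L$. By the Cayley--Hamilton theorem, an
explicit polynomial in $U$ therefore removes that term. This one observation
produces $P$, and it also drives the uniqueness proof.

\item[Proving convergence] Pointwise convergence is easy. Near $0$ we have
\[
|F(x)|\le\theta|x|,\qquad |R(x)|\le C|x|^{k+\alpha}
\]
for any $\theta$ slightly larger than the spectral radius of $L$, so successive
differences decay geometrically. We show that \emph{the same two inequalities hold
when the point $x$ is replaced by a small $\CKA$ map $g$ of the unit ball, and
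$|x|$ by the $\CKA$ norm of $g$}. Both follow by rescaling $g$ to have norm one.
The pointwise proof then becomes a proof of $\CKA$ convergence on the whole basin.
\end{description}

\subsection{Technical overview of results and organization of the paper}

The proof in \cite[\S4]{KR} finds the Taylor coefficients of $P$ recursively, by
inverting operators on spaces of tensors. It then shows that
$u\mapsto X^{-1}u\circ F$ contracts a Banach space of flat functions, by estimating
the terms of Fa\`a di Bruno's formula and their H\"older constants. Further
arguments extend the solution to the basin, pass from maps to flows, and establish
convergence in continuous time. These call on the Brown--Stallings theorem,
continuity theorems for composition in H\"older spaces, and smooth Lyapunov
functions. The periodic case uses the $\CKA$ stable manifold theorem.

None of this machinery is needed here. Our proof for fixed points uses Taylor's
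theorem, the product and chain rules, completeness of $\CKA$, and linear algebra.
For periodic orbits we add the Poincar\'e map and the implicit function theorem.

The closest earlier work besides \cite{KR,St} is as follows. Cabr\'e, Fontich and
de la Llave \cite{CFL} construct semiconjugacies in the opposite direction. Berger
and Reinke \cite[\S3]{BR} linearize skew products of contractions in integer
smoothness, again by a recursion and Fa\`a di Bruno's formula. Kalinin \cite{Ka}
obtains normal forms with a H\"older condition at the zero section. Buza \cite{Bu}
constructs Koopman eigenfunctions in Banach spaces. Xu \cite{Xu} proves geometric
$C^r$ convergence of normalized return iterates for a simple slowest Floquet
multiplier of a parabolic equation. For the resonant case, which we do not treat,
see \cite{KL}.

Our ingredients have familiar sources. Removing known error terms by a polynomial
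in a shift operator is Richardson extrapolation \cite{RG}; a related removal of
slow modes occurs in generalized Laplace analysis \cite{MM}. The triangular form of
a composition operator on polynomials is used for Schr\"oder's equation in
\cite{CM}. Composition on H\"older spaces is studied in \cite{LO}, and the
exponential decay of the derivatives of iterates of a contraction is well known
(cf.\ \cite{BLW}). Rescaling, and the use of uniqueness to pass from maps to flows,
are standard (cf.\ \cite{CFL,Bu}). The time change in \S\ref{sec:per} is the
classical asymptotic phase (cf.\ \cite{Gu}). The contribution of this paper is the
short proof obtained by combining these ideas as described above.

We state the theorems in \S\ref{sec:main}, derive an explicit formula for $\psi$ in
\S\ref{sec:app}, and give the proofs in \S\ref{sec:proofs}.

\subsection{Notation and terminology}

Throughout, $Q$ is a smooth manifold and $\Grp$ is $\Z$ or $\R$. A dynamical system
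$\Phi\colon Q\times\Grp\to Q$ is an action of $\Grp$, and its regularity always
refers to both variables jointly. We write $\D^i_xu$ for the $i$-th derivative of
$u$ at $x$, with $\D^0_xu=u(x)$, and $\rho$ for the spectral radius. Eigenvalues
are complex and are listed with multiplicity. For $\ell\in\N^n$ we put
$|\ell|=\sum_i\ell_i$ and $\lambda^\ell=\prod_i\lambda_i^{\ell_i}$.

Let $\Ball\subset\R^n$ be the closed Euclidean unit ball. For finite $k$ and
$0\le\alpha\le1$, the Banach space $\CKA(\Ball,V)$ of maps into a
finite-dimensional normed space $V$ has the norm
\[
\norm{f}=\sum_{i=0}^k\sup_{\Ball}|\D^if|+[\D^kf]_\alpha .
\]
Here $[\,\cdot\,]_\alpha$ is the $\alpha$-H\"older seminorm if $\alpha>0$, and
$[\,\cdot\,]_0:=0$. A map is $\CLKA$ if it is $\CKA$ on some coordinate ball about
each point. For $k\ge1$ this class is closed under products and composition.
Convergence in $\CLKA$ means convergence in norm on some coordinate ball about each
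point. By a finite covering, this is the same as $\CKA$-uniform convergence on
compact sets. For $k=\infty$, the class $\CLKA$ is $C^\infty$, and convergence
means convergence in $C^{k'}_{\mathrm{loc}}$ for all finite $k'$.

\section{Main results}\label{sec:main}

In the two definitions below, $X$ and $L$ are invertible linear maps with spectral
radii less than $1$, and $\lambda=(\lambda_1,\dots,\lambda_n)$ lists the
eigenvalues of $L$.

\begin{Def}[Nonresonance]
The pair $(X,L)$ is \emph{$k$-nonresonant} if none of the numbers $\lambda^\ell$
with $2\le|\ell|<k+1$ is an eigenvalue of $X$.
\end{Def}

\begin{Def}[Spectral spread]
The \emph{spectral spread} $\nu(X,L)$ is the largest ratio
$\ln|\mu|/\ln|\lambda_i|$, where $\mu$ ranges over the eigenvalues of $X$. Thus,
for $r>0$,
\begin{equation}\label{eq:spread}
\nu(X,L)<r\iff\rho(X^{-1})\,\rho(L)^r<1 .
\end{equation}
\end{Def}

In both theorems we fix $k\in\N_{\ge1}\cup\{\infty\}$, $0\le\alpha\le1$, $m\ge1$,
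and $A\in\C^{m\times m}$. The first is \cite[Thm~1]{KR}.

\begin{Th}[Point attractor]\label{th:fix}
Let $\Phi\colon Q\times\Grp\to Q$ be a $C^1$ dynamical system, $\dim Q\ge1$, and
suppose that $Q$ is the basin of an attracting hyperbolic fixed point $x_0$. Put
$L=\D_{x_0}\Phi^1$. Assume that $\rho(e^A)<1$, that $(e^A,L)$ is $k$-nonresonant,
and that $\nu(e^A,L)<k+\alpha$. Let $B\colon\T_{x_0}Q\to\C^m$ be linear, with
$B\,\D_{x_0}\Phi^t=e^{tA}B$ for all $t\in\Grp$.

\emph{\textbf{Uniqueness.}} At most one $\psi\in\CLKA(Q,\C^m)$ satisfies
\begin{equation}\label{eq:one}
\psi\circ\Phi^1=e^A\psi,\qquad\D_{x_0}\psi=B .
\end{equation}
If $e^A$ and $B$ are real, then so is $\psi$.

\emph{\textbf{Existence.}} If $\Phi\in\CLKA$, then this $\psi$ exists, and
$\psi\circ\Phi^t=e^{tA}\psi$ for all $t\in\Grp$. Moreover, let $P\in\CLKA(Q,\C^m)$
be any \emph{approximate factor}, meaning that $\D_{x_0}P=B$ and that
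$R:=P\circ\Phi^1-e^AP$ has $\D^i_{x_0}R=0$ for all integers $0\le i<k+\alpha$. Then
\begin{equation}\label{eq:limit}
\psi=\lim_{t\to\infty}e^{-tA}P\circ\Phi^t\qquad\text{in }\CLKA .
\end{equation}
\end{Th}

The second is \cite[Thm~2]{KR}, with a weaker hypothesis for uniqueness.

\begin{Th}[Limit cycle attractor]\label{th:per}
Let $\Phi\colon Q\times\R\to Q$ be a $C^1$ flow, $\dim Q\ge2$, and suppose that $Q$
is the basin of an attracting hyperbolic periodic orbit $\Gamma$ of minimal period
$\tau$. Fix $x_0\in\Gamma$, let $E^s$ be the $\D_{x_0}\Phi^\tau$-invariant
complement of $\T_{x_0}\Gamma$, and put $L=\D_{x_0}\Phi^\tau|_{E^s}$. Assume that
$\rho(e^{\tau A})<1$, that $(e^{\tau A},L)$ is $k$-nonresonant, and that
$\nu(e^{\tau A},L)<k+\alpha$. Let $B\colon E^s\to\C^m$ be linear, with
$BL=e^{\tau A}B$.

\emph{\textbf{Uniqueness.}} At most one $\psi\in\CLKA(Q,\C^m)$ satisfies
\begin{equation}\label{eq:per}
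\psi\circ\Phi^t=e^{tA}\psi\quad\text{for all }t\in\R,\qquad
\D_{x_0}\psi|_{E^s}=B .
\end{equation}
If $A$ and $B$ are real, then so is $\psi$.

\emph{\textbf{Existence.}} If $\Phi\in\CLKA$, then this $\psi$ exists.
\end{Th}

\begin{Rem}
In \cite{KR}, uniqueness for periodic orbits is proved for $\Phi\in\CLKA$, because
the argument needs $\CLKA$ isochrons. The remark following that theorem asks
whether this assumption is necessary. Theorem~\ref{th:per} shows that it is not.
\end{Rem}

\section{Applications}\label{sec:app}

The limit \eqref{eq:limit} can diverge if $P$ merely has the right value and
derivative at $x_0$ \cite[Ex.~3]{KR}. Our proof repairs this using only the
eigenvalues of $L$. With $Uu=u\circ\Phi^1$ and $k$ finite, define
\begin{equation}\label{eq:q}
q_d(z)=\prod_{|\ell|=d}(z-\lambda^\ell),\qquad q=q_2\,q_3\cdots q_k ,
\end{equation}
where $q=1$ if $k=1$. Nonresonance says exactly that the matrices
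$q_2(e^A),\dots,q_k(e^A)$ are invertible.

\begin{Prop}[Explicit formula]\label{prop:formula}
Assume the existence hypotheses of Theorem~\ref{th:fix}, with $k<\infty$. For every
$b\in\CLKA(Q,\C^m)$ with $b(x_0)=0$ and $\D_{x_0}b=B$,
\[
\psi=q(e^A)^{-1}\lim_{t\to\infty}e^{-tA}\,\bigl(q(U)b\bigr)\circ\Phi^t
\qquad\text{in }\CLKA .
\]
\end{Prop}

\begin{proof}
By Lemma~\ref{lem:approx} below, \eqref{eq:limit} applies to $P=q(e^A)^{-1}q(U)b$.
\end{proof}

Thus $\psi(x)$ can be computed from the values of $b$ along the orbit of $x$,
without knowing any higher derivative of $\Phi$.

\begin{Ex}
Let $F(x,y)=(x/2,\,y/5+x^2)$, $e^A=1/5$, $b(x,y)=y$, $k=2$ and $\alpha=1$. Then
$\psi=y-20x^2$, and $5^jb\circ F^j=\psi+20(5/4)^jx^2$ diverges for $x\ne0$. The
factor $U-\frac14$ of $q(U)$ annihilates $x^2$, so $q(1/5)^{-1}q(U)b=\psi$.
\end{Ex}

\section{Proofs of the main results}\label{sec:proofs}

It suffices to treat finite $k$. Indeed, if $k=\infty$, the hypotheses hold with
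$(k',0)$ in place of $(k,\alpha)$ for every integer $k'$ exceeding the spectral
spread. The finite case then gives uniqueness, solutions of each class $C^{k'}$
which coincide by uniqueness, and \eqref{eq:limit} in each $C^{k'}_{\mathrm{loc}}$.
The reality assertions follow by applying uniqueness to $\psi$ and $\bar\psi$.

From now on $k<\infty$ and $r=k+\alpha$. Call a $\CKA$ function $u$ defined near
$0\in\R^n$ \emph{flat} if $\D^i_0u=0$ for all integers $0\le i<r$. By Taylor's
theorem, $u$ is flat whenever $u(x)=o(|x|^k)$, and a flat $u$ satisfies
\begin{equation}\label{eq:flat}
\D^i_xu=O(|x|^{r-i}),\qquad 0\le i\le k .
\end{equation}

\subsection{Proof of Theorem \ref{th:fix}}\label{sec:fix}

Write $F=\Phi^1$, $X=e^A$ and $n=\dim Q$. By \eqref{eq:spread} we can fix $\theta$
and $\kappa$ with $\rho(L)<\theta<1$ and $\rho(X^{-1})\theta^r<\kappa<1$. The
spectral radius formula gives
\begin{equation}\label{eq:rate}
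|e^{-tA}|\,\theta^{rt}=O(\kappa^t)\qquad(t\to\infty).
\end{equation}
Choose a chart in which $x_0=0$ and the Euclidean operator norm of $L$ satisfies
$|L|<\theta$.\footnote{For $\rho(L)<\sigma<\theta$, take linear coordinates
orthonormal for the inner product
$\sum_{j\ge0}\sigma^{-2j}\langle L^jv,L^jw\rangle$.}
Then $|F(x)|\le\theta|x|$ near $0$. Hence $|F^j(x)|=O(\theta^j)$ as $j\to\infty$,
for each $x\in Q$.

\subsubsection{Proof of uniqueness}

Here $F$ is only $C^1$. The operator $Uu=u\circ F$ commutes with multiplication by
constant matrices, and $q_d$ is given by \eqref{eq:q}.

\begin{Lem}[Removing the leading term]\label{lem:kill}
Suppose that $u(x)=p(x)+o(|x|^d)$, where $p\colon\R^n\to\C^m$ is a homogeneous
polynomial of degree $d$. Then $q_d(U)u=o(|x|^d)$.
\end{Lem}

By Taylor's theorem, the hypothesis holds if $u\in C^d$ and $u=o(|x|^{d-1})$.

\begin{proof}
Let $U_Lp=p\circ L$. Since $F^j(x)=L^jx+o(|x|)$, we have $U^ju=U_L^jp+o(|x|^d)$ for
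each $j$. Therefore $q_d(U)u=q_d(U_L)p+o(|x|^d)$.

Choose a basis $z_1,\dots,z_n$ of the complex-valued linear forms on $\R^n$ in
which $U_L$ is triangular, with diagonal $\lambda_1,\dots,\lambda_n$. In the basis
of lexicographically ordered monomials $z^\ell$, $|\ell|=d$, the action of $U_L$ on
scalar homogeneous polynomials of degree $d$ is then triangular, with diagonal
entries $\lambda^\ell$. Its characteristic polynomial is thus $q_d$. The
Cayley--Hamilton theorem gives $q_d(U_L)p=0$, component by component.
\end{proof}

\begin{proof}[Proof of uniqueness in Theorem \ref{th:fix}]
Let $u$ be the difference of two solutions of \eqref{eq:one}. Then $Uu=Xu$ and
$\D_0u=0$. Also $u(0)=Xu(0)$ forces $u(0)=0$, so $u=o(|x|)$. If $u=o(|x|^{d-1})$
for some $2\le d\le k$, then Lemma~\ref{lem:kill} gives
\begin{equation}\label{eq:step}
u=q_d(X)^{-1}q_d(U)u=o(|x|^d).
\end{equation}
By induction $u=o(|x|^k)$, so $u$ is flat. For each $x\in Q$, \eqref{eq:flat} and
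\eqref{eq:rate} now give
\begin{equation}\label{eq:zero}
|u(x)|=|X^{-j}u(F^j(x))|=O(|X^{-j}|\,\theta^{rj})\longrightarrow0
\qquad(j\to\infty).
\end{equation}
Hence $u=0$.
\end{proof}

\subsubsection{Proof of existence}

Now assume $\Phi\in\CLKA$. Choose any $b\in\CLKA(Q,\C^m)$ with $b(0)=0$ and
$\D_0b=B$, for instance $Bx$ times a cutoff function.

\begin{Lem}[An approximate factor]\label{lem:approx}
The function $P=q(X)^{-1}q(U)b$ is an approximate factor.
\end{Lem}

\begin{proof}
Since $\D_0(U^jb)=BL^j=X^jB$, we have $\D_0P=B$. Since $BL=XB$, we have
$(U-X)b=o(|x|)$. Applying Lemma~\ref{lem:kill} for $d=2,\dots,k$ in turn,
\[
R=(U-X)P=q(X)^{-1}\,q_k(U)\cdots q_2(U)\,(U-X)b=o(|x|^k).
\]
So $R$ is flat.
\end{proof}

The next lemma says that the usual Taylor bounds at $0$ remain true when a small
point is replaced by a small element of $\CKA(\Ball,\R^n)$.

\begin{Lem}[Taylor bounds for maps]\label{lem:taylor}
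Let $u$ be $\CKA$ near $0\in\R^n$, with $u(0)=0$. As $g\to0$ in
$\CKA(\Ball,\R^n)$:
\begin{enumerate}
\item[(a)] $\norm{u\circ g}=O(\norm{g})$;
\item[(b)] $\norm{u\circ g}=o(\norm{g})$ if $\D_0u=0$;
\item[(c)] $\norm{u\circ g}=O(\norm{g}^r)$ if $u$ is flat.
\end{enumerate}
\end{Lem}

\begin{proof}
We first recall why composition is bounded: there is a constant $C$ such that
\begin{equation}\label{eq:comp}
\norm{f\circ g}\le C\norm{f}\qquad\text{for all }f\in\CKA(\Ball,V)
\text{ and }\norm{g}\le1 .
\end{equation}
Write $\norm{\cdot}_i$ for the $C^{i,\alpha}$ norm. Such a $g$ maps $\Ball$ into
$\Ball$ and is $1$-Lipschitz, so $\norm{f\circ g}_0\le\norm{f}_0$. For
$1\le i\le k$ we have $\norm{\D g}_{i-1}\le2$, and the chain and product rules give
\[
\norm{f\circ g}_i\le\sup|f|+C_i\,\norm{(\D f)\circ g}_{i-1}\,\norm{\D g}_{i-1}.
\]
Induction on $i$, for all $V$ at once, proves \eqref{eq:comp}.

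Now let $\epsilon=\norm{g}>0$ be small, and put $u_\epsilon(x)=u(\epsilon x)$. Then
$u\circ g=u_\epsilon\circ(g/\epsilon)$, so \eqref{eq:comp} gives
\[
\norm{u\circ g}\le C\norm{u_\epsilon}
=C\Bigl(\sum_{i=0}^k\epsilon^i\sup_{\epsilon\Ball}|\D^iu|
+\epsilon^r\,[\D^ku|_{\epsilon\Ball}]_\alpha\Bigr).
\]
Every term on the right is $O(\epsilon)$. If $\D_0u=0$, every term is
$o(\epsilon)$; note that the last term is zero unless $r>1$. If $u$ is flat, every
term is $O(\epsilon^r)$ by \eqref{eq:flat}.
\end{proof}

\begin{Lem}[Orbits of small balls]\label{lem:orbit}
Each $x\in Q$ is the center of a coordinate ball $\gamma\colon\Ball\to Q$ such that
$\norm{\Phi^t\circ\gamma}=O(\theta^t)$ as $t\to\infty$.
\end{Lem}

\begin{proof}
Lemma~\ref{lem:taylor}(b), applied to $F-L$, gives
$\norm{F\circ g}\le|L|\norm{g}+o(\norm{g})$. So there is $\delta>0$ such that
\[
\norm{F\circ g}\le\theta\norm{g}\qquad\text{whenever }\norm{g}\le\delta .
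\]
Choose $t_0\in\Grp$ such that $|\Phi^s(x)|\le\delta/2$ for all $s\ge t_0$, and let
$I=[t_0,t_0+1]\cap\Grp$. In a chart at $x$, put $\gamma(y)=x+\eta y$. Since $\Phi$
is $\CKA$ near the compact set $\{x\}\times I$, we have
$\norm{\Phi^s\circ\gamma}\le\delta/2+O(\eta)$ uniformly in $s\in I$. Fix $\eta>0$
so small that this is at most $\delta$. Then
$\norm{\Phi^{s+j}\circ\gamma}\le\theta^j\delta$ for all $s\in I$ and $j\in\N$.
\end{proof}

\begin{proof}[Proof of existence in Theorem \ref{th:fix}]
Let $P$ be any approximate factor; Lemma~\ref{lem:approx} supplies one. Its error
$R$ is flat. On each ball $\gamma$ of Lemma~\ref{lem:orbit},
Lemma~\ref{lem:taylor}(c) and \eqref{eq:rate} give
\begin{equation}\label{eq:key}
\norm{e^{-tA}R\circ\Phi^t\circ\gamma}=O(|e^{-tA}|\,\theta^{rt})=O(\kappa^t).
\end{equation}
Consequently the telescoping series
\[
\psi:=\lim_{j\to\infty}X^{-j}P\circ F^j=P+\sum_{j\ge0}X^{-j-1}R\circ F^j
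\]
converges in $\CLKA$ on all of $Q$. The limit satisfies $\psi\circ F=X\psi$ and
$\D_0\psi=\lim_jX^{-j}BL^j=B$, so it solves \eqref{eq:one}.

For $t\in\Grp$, the $\CLKA$ function $e^{-tA}\psi\circ\Phi^t$ also solves
\eqref{eq:one}. By uniqueness it equals $\psi$, that is,
$\psi\circ\Phi^t=e^{tA}\psi$. It follows that
\[
\psi-e^{-tA}P\circ\Phi^t=e^{-tA}(\psi-P)\circ\Phi^t
=X^{-1}\sum_{j\ge0}e^{-(t+j)A}R\circ\Phi^{t+j}.
\]
By \eqref{eq:key}, the right side has norm $O(\kappa^t)$ on each ball $\gamma$.
This proves \eqref{eq:limit}.
\end{proof}

\begin{Rem}\label{rem:forward}
The four lemmas and the solution of \eqref{eq:one} use only forward iterates of
$F$. Under the same hypotheses on $X$, $L$ and $B$, they therefore apply to a
self-map $F$ which need not be onto, provided that $F$ has the stated regularity
and all its forward orbits converge to the fixed point.
\end{Rem}

\subsection{Proof of Theorem \ref{th:per}}\label{sec:per}

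\begin{proof}
Put $X=e^{\tau A}$ and choose $\theta$ as in \S\ref{sec:fix}. Take a smooth
hypersurface through $x_0$ tangent to $E^s$, with coordinates in which $x_0=0$ and
$|L|<\theta$. Let $\Sigma$ be a sufficiently small open ball about $0$ in these
coordinates.

We use the standard properties of the Poincar\'e map \cite[Ch.~13]{HS}. The flow is
transverse to $\Sigma$, and every orbit in $Q$ meets $\Sigma$. The first return
time $T$ is defined on $\Sigma$ and is close to $T(0)=\tau$. The return map
$F(x)=\Phi^{T(x)}(x)$ satisfies $\D_0F=L$ and $|F(x)|\le\theta|x|$, so it maps
$\Sigma$ into itself. We also use the implicit function theorem in the following
form \cite[Cor.~A.4]{El}: if $G(x,t)$ is a real $\CLKA$ function, $k\ge1$, and
$\partial_tG\ne0$ at a zero of $G$, then the nearby zeros form the graph $t=s(x)$
of a $\CLKA$ function. It follows that $T$ and $F$ are as regular as $\Phi$.
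Likewise, near each point of $Q$ there is a function $s$, as regular as $\Phi$,
with $\Phi^{s(x)}(x)\in\Sigma$.

\textit{Reduction to constant return time.}
If $\psi$ satisfies $\psi\circ\Phi^t=e^{tA}\psi$ for all $t$, then it is determined
by $\varphi=\psi|_\Sigma$, and
\begin{equation}\label{eq:return}
\varphi\circ F=e^{TA}\varphi .
\end{equation}
Since $T(x)-\tau=O(|x|)$, the series
\[
h=\sum_{j\ge0}(T-\tau)\circ F^j
\]
converges uniformly. So $h$ is continuous, $h(0)=0$, and $h\circ F+T=h+\tau$. With
$\chi=e^{hA}\varphi$, equation \eqref{eq:return} is therefore equivalent to
\begin{equation}\label{eq:chi}
\chi\circ F=X\chi .
\end{equation}

\textit{Uniqueness.}
Let $\varphi$ be the restriction to $\Sigma$ of the difference of two solutions of
\eqref{eq:per}. Then $\varphi\in\CLKA$, $\varphi(0)=X\varphi(0)$ and
$\D_0\varphi=0$, so $\varphi=o(|x|)$. Suppose that $\varphi=o(|x|^{d-1})$ for some
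$2\le d\le k$. Then $\varphi=p+o(|x|^d)$ with $p$ homogeneous of degree $d$.
Because $e^{hA}$ is continuous and equals the identity at $0$, also
$\chi=p+o(|x|^d)$. Lemma~\ref{lem:kill} and \eqref{eq:chi} give $\chi=o(|x|^d)$ as
in \eqref{eq:step}, and hence $\varphi=o(|x|^d)$. By induction $\varphi$ is flat,
so $\chi=O(|x|^r)$. The estimate \eqref{eq:zero}, applied to $\chi$, gives
$\chi=0$. Thus $\varphi=0$, and the two solutions agree.

\textit{Existence.}
Let $\Phi\in\CLKA$. By Remark~\ref{rem:forward}, the results of \S\ref{sec:fix}
apply to $F\colon\Sigma\to\Sigma$. Lemmas~\ref{lem:taylor}(a) and~\ref{lem:orbit}
show that the terms of the series for $h$ are locally $O(\theta^j)$ in $\CKA$ norm,
so $h\in\CLKA$. Also \eqref{eq:chi} has a solution $\chi\in\CLKA$ with
$\D_0\chi=B$, and necessarily $\chi(0)=0$. Then $\varphi=e^{-hA}\chi$ is a $\CLKA$
solution of \eqref{eq:return} with $\D_0\varphi=B$. Define
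\[
\psi(x)=e^{-sA}\varphi(\Phi^s(x)),\qquad
\text{where $s$ is any time with }\Phi^s(x)\in\Sigma .
\]
Any two such times are separated by finitely many first returns, so by
\eqref{eq:return} the value does not depend on $s$. Hence $\psi|_\Sigma=\varphi$
and $\psi$ satisfies \eqref{eq:per}. Since $s$ can be chosen locally as a $\CLKA$
function of $x$, we have $\psi\in\CLKA$.
\end{proof}

\end{document}
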